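\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\glog}{\Lambda}
\newcommand{\gL}{{\cal L}}
\newcommand{\Weff}{W_{\rm eff}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\title{A third maximum entropy principle and the limits of duality for generalized logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two ways of maximizing a trace-form entropy, one with an ordinary and one with an escort constraint, are known to produce the same distribution functions. Their generalized logarithms are related by a M\"obius map. We construct a third way. It works for a family of superstatistical distributions with power-law tails of any exponent, and it relates the logarithms by a rational map of degree two. We then show that degree two is the limit for analytic, strictly concave entropies and analytic monotone escorts with one normalization parameter. In this class every principle is of the known kind or belongs to a finite-dimensional family governed by Pearson's differential equation. With two parameters the restriction disappears: every such entropy reproduces every analytic logarithm that is unbounded from below. Finally, we show that the duality of Hanel, Thurner and Gell-Mann is not uniquely determined by their axioms. We find all solutions and give additional conditions that restore uniqueness.
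\end{abstract}

\noindent{\bf Keywords:} entropy $|$ escort probabilities $|$ superstatistics $|$ generalized logarithms

\bigskip

Superstatistical systems \cite{BC} have distribution functions that are mixtures of Boltzmann factors. To obtain such a function from a maximum entropy principle, one keeps the first three Shannon-Khinchin (SK) axioms and gives up the fourth, composability \cite{HTclass}. One takes an entropy of trace form, $S[p]=\sum_{i=1}^W s(p_i)$, and looks for the stationary points of
\begin{equation}
\Phi[p]=S[p]-\alpha\Big(\sum_i p_i-1\Big)-\beta\big(E[p]-U\big),\qquad E[p]=\sum_i Q_i[p]\,\epsilon_i .
\label{MEP}
\end{equation}
The Hanel-Thurner (HT) approach \cite{HT} uses $Q_i=p_i$. The Tsallis-Souza (TS) approach \cite{TS} uses
\begin{equation}
Q_i=\frac{u(p_i)}{\sum_j u(p_j)}
\label{mult}
\end{equation}
with $u(x)=x+\nu s(x)$. Hanel, Thurner and Gell-Mann argued in \cite{HTG1} that these are the only consistent choices. In \cite{HTG2} they built a theory of generalized logarithms on the relation between the two,
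\begin{equation}
\glog_{TS,\nu}=T_\nu\circ\glog_{HT},\qquad T_\nu(y)=\frac{y}{1+\nu y},
\label{moebius}
\end{equation}
and stated that a duality singles out a unique value of $\nu$. Later accounts of this theory are given in \cite{KHT,K}. Recently Dognini and Tsallis \cite{DT} proved a related dichotomy: for the Tsallis entropy with $u(x)=x^{q'}$, only $q'=1$ and $q'=q$ give $q$-exponentials.

The arguments in \cite{HTG1,DT} start from Eq.~(\ref{mult}), in which the escort is normalized by a common factor. Equation (\ref{MEP}) does not require this, and generalized exponential distributions are themselves normalized in a different way, by a shift of their argument \cite{N}. Here we ask how far the dichotomy and Eq.~(\ref{moebius}) extend when the manner of normalization is left open.

We use the following conventions.
\begin{itemize}
\item An {\em entropy} is given by a function $s$ that is continuous on $[0,1]$ and real analytic on $(0,1)$, with $s(0)=0$ and $s''<0$. It satisfies the first three SK axioms. We call $L=-s'$ the logarithm of the entropy.
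\item A {\em logarithm} is a real analytic function $\glog$ on $(0,1)$ with $\glog'>0$. Its distributions are the positive probability vectors with
\begin{equation}
\glog(p_i)=-a-b\,\epsilon_i
\label{dist}
\end{equation}
for some real $a,b$. Affine changes of $\glog$ do not affect them, so we do not normalize $\glog$ until we discuss the duality.
\item An {\em escort} is a homeomorphism $Q$ of the probability simplex, given for every $W\ge2$. It must preserve the order of the probabilities and commute with relabeling states and with adding empty states.
\end{itemize}
We say that $(s,Q)$ {\em reproduces} $\glog$ if, for all $W$ and all spectra $\epsilon$, each non-uniform distribution of Eq.~(\ref{dist}) is a stationary point of $\Phi$ for suitable $\alpha,\beta,U$. It reproduces $\glog$ {\em strongly} if the following also holds for every non-constant spectrum. For each $U$ with $\min_i\epsilon_i<U<\max_i\epsilon_i$, the entropy has a unique maximizer on $\{E=U\}$, and as $U$ varies these maximizers run through exactly the distributions of Eq.~(\ref{dist}). Our restrictions assume only the weaker property, and our constructions have the stronger one.

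A {\em one-parameter escort} is an escort of the form
\begin{equation}
Q_i=F(p_i,\theta),\qquad\mbox{with $\theta=\theta[p]$ fixed by}\quad\sum_iF(p_i,\theta)=1 .
\label{one}
\end{equation}
Here $\theta$ lies in an open interval $\Theta$, and $F$ does not depend on $W$. We require $F$ to be continuous on $[0,1]\times\Theta$ with $F(0,\theta)=0$, and real analytic on $(0,1)\times\Theta$ with $F_x>0$ and $F_\theta>0$. Equation (\ref{mult}) is the case $F=\theta u(x)$.

We first construct a one-parameter escort that gives a new maximum entropy principle. We then determine the form of all one-parameter principles, show what changes with a second parameter, and return to the uniqueness of the duality. The theorems and their proofs are in the supporting information.

\section*{The third principle}

Fix $n>0$ and $\gamma>0$, and define an increasing function $w=w(x)\ge0$ by
\begin{equation}
x=w^n\left(1+\frac{2n+3}{n+1}\,\gamma w+\frac{2n+3}{2n+1}\,\gamma^2w^2\right).
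\label{xw}
\end{equation}
Put
\begin{equation}
\glog(x)=-\frac1w,\qquad u(x)=w^{n+1}(1+\gamma w),\qquad s(x)=x\,u(1)-u(x).
\label{triple}
\end{equation}
The distributions of $\glog$ are obtained by setting $w=(a+b\epsilon_i)^{-1}$ in Eq.~(\ref{xw}). They are sums of three powers with positive coefficients. Hence for $a,b>0$ they are superstatistical, with a kernel that is a mixture of three gamma densities, and they decay as $\epsilon^{-n}$.

In place of Eq.~(\ref{mult}) we use
\begin{equation}
Q_i=p_i+u(p_i)\big(\glog(p_i)-\langle\glog\rangle_u\big),\qquad
\langle\glog\rangle_u=\frac{\sum_ju(p_j)\glog(p_j)}{\sum_ju(p_j)},
\label{add}
\end{equation}
where $u$ and $u\glog$ are zero on empty states. Theorem 1 shows that $s$ is an entropy, that $Q$ is a one-parameter escort, and that $(s,Q)$ reproduces $\glog$ strongly.

The logarithm of this entropy is, up to an additive constant,
\begin{equation}
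u'(x)=\frac{(n+1)w+(n+2)\gamma w^2}{n+(2n+3)\gamma w+k\gamma^2w^2},\qquad k=\frac{(n+2)(2n+3)}{2n+1}.
\label{quad}
\end{equation}
This fraction is in lowest terms. Thus $L$ is a rational function of $\glog$ of degree two, and $s$ is not a TS entropy of this system for any $\nu$.

\section*{The functional form of one-parameter escorts}

One might expect other functions $F$ to give rational maps of higher degree, or transcendental relations. Theorem 2 rules this out. If a one-parameter escort reproduces $\glog$, there are two possibilities.

In the first, $L$ is a M\"obius function of $\glog$, and $Q$ is given by Eq.~(\ref{mult}) with $u$ a linear combination of $x$ and $s(x)$. Since adding a multiple of $x$ to $s$ only shifts $S$ by a constant, these are the HT and TS approaches. Normalization by a common factor is here a conclusion of the theorem.

In the second, $Q$ has the form of Eq.~(\ref{add}), and
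\begin{equation}
L=-\frac{A(\glog)}{B(\glog)},\qquad u=A_2\,x-B_2\,s,\qquad u\,\glog'=\frac{N(\glog)}{B(\glog)} .
\label{family}
\end{equation}
Here $A$ and $B$ are coprime real polynomials whose larger degree is two, $A_2$ and $B_2$ are their quadratic coefficients, and $N=AB'-A'B-B$. Write $M=A_2B-B_2A$ and take $y=\glog(x)$ as the independent variable. Since $u'=M(\glog)/B(\glog)$, Eq.~(\ref{family}) gives
\begin{equation}
\frac{d\log|u|}{dy}=\frac{M(y)}{N(y)},\qquad \frac{dx}{dy}=\frac{B(y)}{N(y)}\,u .
\label{pearson}
\end{equation}
We have $\deg M\le1$ and $\deg N\le2$, so the first equation is the one that defines Pearson's frequency curves \cite{P}. The second then gives the distribution function by one integration. The third way is therefore available only for a finite-dimensional family of distribution functions.

Theorem 2 also shows that $s'(0^+)$ is finite in the second case. With the convention $s(1)=0$, such an entropy has scaling exponents $(c,d)=(1,0)$ in the classification of \cite{HTclass}, as do the Tsallis entropies with $q>1$. For entropies in every other class, the dichotomy of \cite{HTG1,HTG2} extends to all one-parameter escorts.

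\section*{Escorts with two parameters}

No comparable restriction holds with two parameters. Let $s$ be any entropy, and let $\glog$ be any logarithm with $\glog(0^+)=-\infty$, as is the case for superstatistical distributions. Since $s(x)/x$ is strictly decreasing, there is a unique number $\Weff[p]\in[1,W]$ with
\[
\Weff\; s(1/\Weff)=S[p].
\]
With $H[Q]=-\sum_iQ_i\log Q_i$, we define $Q$ by
\begin{equation}
Q_i=\exp\big(\theta_1+\theta_2\glog(p_i)\big),\qquad\theta_2>0,\qquad\sum_iQ_i=1,\qquad H[Q]=\log\Weff[p].
\label{two}
\end{equation}
Theorem 3 shows that $Q$ is an escort and that $(s,Q)$ reproduces $\glog$ strongly. The construction combines two familiar devices, the effective number of states \cite{Hill} and the use of the escort as the variable of optimization (see, e.g., \cite{B}). It leaves the energies unchanged, unlike the transformation between Shannon and Tsallis solutions in \cite{RP}.

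Together, Theorems 2 and 3 give a sharp lower bound on the number of parameters. Suppose that $L(0^+)=\glog(0^+)=-\infty$ and that $L$ is not an affine function of $\glog$. The second case of Theorem 2 is excluded because $L$ is unbounded from below. The first is excluded because a M\"obius map that fixes infinity is affine. So no one-parameter escort makes $s$ reproduce $\glog$, while two parameters suffice.

\section*{The duality}

Suppose that the entropies of two logarithms each reproduce the other logarithm through one-parameter escorts. By Theorem 2 each logarithm is a rational function of the other, so both functions have degree one. Thus the third way cannot be reversed, and in this class a duality must be of M\"obius form, as assumed in \cite{HTG2}. It remains to ask whether $\nu$ is determined.

Following \cite{HTG2}, let $\gL$ be the set of proper logarithms. These are the differentiable functions $\glog$ on $(0,\infty)$ with $\glog'>0$, $\glog(1)=0$ and $\glog'(1)=1$. Put $\nu_+=-1/\inf\glog\ge0$ and $\nu_-=-1/\sup\glog\le0$. A scale transformation is a differentiable bijection $g$ of $(0,\infty)$ with $g'>0$ and $g(1)=g'(1)=1$. A {\em duality} is a map $*:\gL\to\gL$ such that
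\begin{equation}
\glog^{**}=\glog,\qquad \glog^*=T_{\nu^*}\circ\glog\ \mbox{ for some }\nu^*=\nu^*[\glog],\qquad(\glog\circ g)^*=\glog^*\circ g .
\label{axioms}
\end{equation}
Theorem 2 of \cite{HTG2} asserts that these conditions force $\nu^*=\nu_++\nu_-$. This is not so, even if one excludes the identity and requires analyticity. For every $\tau\ge0$ the formula
\begin{equation}
\nu^*=\nu_++\frac{\nu_-}{1+\tau\nu_+}
\label{tau}
\end{equation}
defines a duality.\footnote{The proof in \cite{HTG2} reduces the problem to $y(x-z,-z)=y(x,z)+z$ and concludes from a power series expansion that $y$ is linear. Equation (\ref{tau}) corresponds to the nonlinear solution $y=(x-z)(1+\tau x)$.} All these dualities agree when $\nu_+\nu_-=0$, so all of them extend the duality $q\leftrightarrow2-q$.

Theorem 4 shows that the general duality is described by an arbitrary involution of each interval $[0,\nu_+-\nu_-]$. It also shows that the formula of \cite{HTG2} is the only non-trivial continuous one that commutes with the reflection $\glog(x)\mapsto-\glog(1/x)$.

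\section*{Examples}

\noindent{\bf Example 1 - The Tsallis limit}: Setting $\gamma=0$ in Eqs.~(\ref{xw}) and (\ref{triple}) gives $u=x^q$, $\glog=-x^{1-q}$ and $s=x-x^q$, with $q=1+1/n$. Now $x+u\glog=0$, and Eq.~(\ref{add}) becomes $Q_i=p_i^q/\sum_jp_j^q$. For every $q>1$, the third principle is thus a deformation of the principle of Tsallis, Mendes and Plastino \cite{TMP}.

\head{Example 2 - A cubic distribution function}: For $n=1$ and $\gamma=6$ we get
\[
p_i=\frac1{z_i}+\frac{15}{z_i^2}+\frac{60}{z_i^3},\qquad
Q_i=\frac{9+\theta}{z_i^2}+\frac{60+6\theta}{z_i^3},\qquad
S=u(1)-\sum_i\Big(\frac1{z_i^2}+\frac6{z_i^3}\Big),
\]
with $z_i=a+b\epsilon_i$ at the maximum. After dropping the linear term of $s$, Eq.~(\ref{family}) holds with $A=2y-18$, $B=y^2-30y+180$ and $N=y^2-6y$. The Pearson curve is $u=(y-6)/y^3$ on $y<0$.

\head{Example 3 - Power laws from the Boltzmann-Gibbs entropy}: Take $s=-x\log x$ and $\glog=-x^{1-q}$ with $q>1$. No one-parameter escort makes this entropy reproduce the $q$-exponentials. The escort $Q_i\propto\exp(-\theta_2p_i^{1-q})$, with $\theta_2$ fixed by $H[Q]=H[p]$, does.

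\head{Example 4 - Two duals of one logarithm}: The logarithm $\glog=(x^2-1)/(x^2+1)$ has $(\nu_+,\nu_-)=(1,-1)$ and is self-dual for $\tau=0$. For $\tau=1$ we find $\nu^*=\frac12$ and $\glog^*=2(x^2-1)/(3x^2+1)$. The latter has $(\nu_+,\nu_-)=(\frac12,-\frac32)$, so Eq.~(\ref{tau}) assigns it the value $-\frac12$ and leads back to $\glog$.

\section*{Discussion}

How strongly a distribution function restricts its entropy depends on how the escort is normalized. For the analytic entropies and escorts considered here, the ordinary constraint makes $L$ an affine function of $\glog$, and the TS constraint makes it a M\"obius function. An arbitrary monotone normalization with one parameter allows rational maps of degree two and nothing more, and degree two does occur for superstatistical systems. With two parameters, every entropy is compatible with every logarithm that is unbounded from below. The first three SK axioms alone therefore do not limit the number of maximum entropy principles to two. Likewise, the axioms of Eq.~(\ref{axioms}) do not fix the escort parameter, but continuity and reflection symmetry leave only one non-trivial choice.

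We have not treated non-analytic one-parameter escorts. Nor have we listed all constants in Eq.~(\ref{family}) for which $F$ is monotone.

\newpage
\noindent{\large\bf Supporting Information}

\medskip\noindent
We use twice that a continuous self-map of a simplex which sends every face into itself is onto. This is a standard consequence of Sperner's lemma. We also note that differentiating Eq.~(\ref{one}) gives
\begin{equation}
\frac{\partial\theta}{\partial p_i}=-\frac{F_x(p_i,\theta)}{\sum_jF_\theta(p_j,\theta)},\qquad
\frac{\partial E}{\partial p_i}=F_x(p_i,\theta)(\epsilon_i-\bar\epsilon),\qquad
\bar\epsilon=\frac{\sum_jF_\theta(p_j,\theta)\epsilon_j}{\sum_jF_\theta(p_j,\theta)} .
\label{grad}
\end{equation}

\head{Theorem 1} Let $n,\gamma>0$, and define $\glog$, $u$, $s$ and $Q$ by Eqs.~(\ref{xw})--(\ref{add}). Then $s$ is an entropy, $Q$ is a one-parameter escort, and $(s,Q)$ reproduces $\glog$ strongly. Moreover, $L$ is a rational function of $\glog$ of degree two.

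\head{Proof of Theorem 1.}
\step{The escort.} Put
\[
v=x+u\glog=\gamma w^{n+1}\Big(\frac{n+2}{n+1}+\frac{2n+3}{2n+1}\gamma w\Big),\qquad F=v+\theta u,\qquad\Theta=(0,\infty).
\]
Equation (\ref{add}) is then Eq.~(\ref{one}), with
\[
\theta=-\langle\glog\rangle_u=\frac{1-\sum_jv(p_j)}{\sum_ju(p_j)}>0 .
\]
Let $C(w)$ and $D(w)$ be the numerator and denominator in Eq.~(\ref{quad}). Then $dx/dw=w^{n-1}D$ and $du/dw=w^{n-1}C$, which proves that equation. In the same way,
\[
F_x=\frac{wP}{D},\qquad P=(n+2)\gamma+(n+1)\theta+\big(k\gamma+(n+2)\theta\big)\gamma w .
\]
Hence $F_x>0$ and $F_\theta=u>0$ for $x>0$. The functions $u,v,u',v'$ all tend to zero at $x=0$. If $u$ and $v$ are extended by zero to $x<0$, then $S$ and $Q$ are $C^1$ near the closed simplex, and Eq.~(\ref{grad}) holds there with $F_x(0,\theta)=0$.

If $Q[p]=Q[p']$ and $\theta[p]\le\theta[p']$, the monotonicity of $F$ gives $p_i\ge p_i'$ for all $i$, so $p=p'$. Since $Q$ sends each face into itself, it is a homeomorphism. The other properties of an escort are immediate.

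\step{The entropy.} Put $\tilde C=(n+2)\gamma+(n+1)\theta$ and $\tilde D=n\theta^2+(2n+3)\gamma\theta+k\gamma^2>0$. Then
\[
n(1-\theta w)P=\tilde C\,D(w)-\tilde D\,C(w).
\]
Indeed, using $(2n+1)k=(n+2)(2n+3)$, both sides equal
\[
n\Big[\tilde C+\big(k\gamma^2-(n+1)\theta^2\big)w-\gamma\theta\big(k\gamma+(n+2)\theta\big)w^2\Big].
\]
Dividing by $-D(w)$, we obtain for all $x,\theta>0$
\begin{equation}
n\,\big(\glog(x)+\theta\big)\,F_x(x,\theta)=\tilde D\,u'(x)-\tilde C .
\label{key}
\end{equation}
Differentiate in $x$ and then set $\theta=-\glog(x)$. This gives $\tilde Du''=n\glog'F_x>0$, so $s$ is an entropy.

The zeros of $C$ are $0$ and $-(n+1)/((n+2)\gamma)$. At these points $D$ takes the non-zero values $n$ and $-n/((n+2)(2n+1))$. Hence $C/D$ has degree two in $w$, and also in $\glog=-1/w$.

\step{Stationarity.} At a distribution of Eq.~(\ref{dist}) we have $b(\epsilon_i-\bar\epsilon)=-(\glog(p_i)+\theta)$. By Eqs.~(\ref{grad}) and (\ref{key}), variations within the simplex then satisfy
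\begin{equation}
n\,b\,dE=\tilde D\,dS .
\label{clausius}
\end{equation}
So $(s,Q)$ reproduces $\glog$.

\step{The form of the maximizers.} Let $\min_i\epsilon_i<U<\max_i\epsilon_i$. The set $\{E=U\}$ is compact and non-empty. Let $p$ maximize $S$ on it, which means that $p$ minimizes $\sum_iu(p_i)$. Let $J$ be the support of $p$.

Suppose first that $\epsilon$ is constant on $J$. The constant is then $U$. Choose states $j,l$ with $\epsilon_j<U<\epsilon_l$, with unit vectors $e_j,e_l$. For small $\delta>0$ consider
\[
(1-\delta)p+\delta\big(te_j+(1-t)e_l\big),\qquad 0\le t\le1 .
\]
The difference $E-U$ has opposite signs at $t=0$ and $t=1$, so it vanishes for some $t$. But $\sum_iu$ has changed by $-\delta\sum_ip_iu'(p_i)+o(\delta)<0$, uniformly in $t$. This is a contradiction.

Thus $\epsilon_i-\bar\epsilon$ takes both signs on $J$, and so does $\partial E/\partial p_i$. The gradients of the active constraints are therefore independent. The Karush-Kuhn-Tucker conditions give numbers $\lambda,\mu$ with
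\[
u'(p_i)\ge\mu+\lambda F_x(p_i,\theta)(\epsilon_i-\bar\epsilon),\qquad\mbox{with equality for }i\in J .
\]
Choosing $i\in J$ with $\lambda(\epsilon_i-\bar\epsilon)\le0$ shows that $\mu>0$. For $i\notin J$ the condition would read $0\ge\mu$. So $p$ is positive. Comparison with Eq.~(\ref{key}) now shows that
\[
F_x(p_i,\theta)\Big[\lambda(\epsilon_i-\bar\epsilon)-\frac{n}{\tilde D}\big(\glog(p_i)+\theta\big)\Big]
\]
is independent of $i$. The first factor is positive, and the bracket has mean zero with respect to the weights $u(p_i)$. Hence the bracket vanishes for all $i$, and $p$ satisfies Eq.~(\ref{dist}).

\step{Uniqueness.} The function $\glog$ maps $(0,\infty)$ onto $(-\infty,0)$. So for each real $b$ exactly one $a$ normalizes Eq.~(\ref{dist}), and we get a smooth curve $p(b)$. Let $\eta_i=1/\glog'(p_i)$, and let $\hat\epsilon$ be the mean of $\epsilon$ with weights $\eta_i$. Then
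\[
\frac{dp_i}{db}=-\eta_i(\epsilon_i-\hat\epsilon),\qquad
\frac{dS}{db}=\sum_i\eta_iL(p_i)(\epsilon_i-\hat\epsilon).
\]
The last sum is a positive multiple of a covariance. Since $L(p_i)$ is a strictly decreasing function of $b\epsilon_i$, it has the sign of $-b$. By Eq.~(\ref{clausius}), $dE/db<0$ for $b\neq0$. Hence at most one point of the curve has $E=U$, and the maximizer is unique. Finally, each $E[p(b)]$ lies strictly between the extreme energies, so each $p(b)$ is the maximizer for its own value of $U$. \hfill$\square$

\head{Theorem 2} Let $s$ be an entropy, $\glog$ a logarithm and $Q$ a one-parameter escort. If $(s,Q)$ reproduces $\glog$, then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $L$ is a M\"obius function of $\glog$, and $Q$ is given by Eq.~(\ref{mult}) with $u$ a linear combination of $x$ and $s(x)$.
\item[(ii)] Equation (\ref{family}) holds for coprime real polynomials $A,B$ with $\max(\deg A,\deg B)=2$. The function $u$ has no zero in $(0,1)$, and $Q$ is given by Eq.~(\ref{add}).
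\end{enumerate}
In case (ii), $L(0^+)$ is finite. Conversely, if (ii) holds, then $(s,Q)$ reproduces $\glog$.

\head{Proof of Theorem 2.}
The two cases exclude each other, because the degrees differ. We use the following fact repeatedly. Analytic functions $f_1,\dots,f_r$ on $(0,1)$ are linearly independent if and only if $\det f_i(\xi_j)$ is not identically zero on $(0,\delta)^r$, and then this determinant is non-zero on a dense set.

Let $p$ be positive and non-uniform, and take $\epsilon_i=-\glog(p_i)$. Since $dS\neq0$ on the simplex at $p$, stationarity requires $\beta\neq0$. By Eq.~(\ref{grad}) there are $\lambda,\mu$, depending on $p$, such that
\begin{equation}
\big(\glog(p_i)-m\big)F_x(p_i,\theta)=\lambda L(p_i)+\mu\quad\mbox{for all }i,\qquad
m=\frac{\sum_jF_\theta(p_j,\theta)\glog(p_j)}{\sum_jF_\theta(p_j,\theta)} .
\label{stat}
\end{equation}

\step{Step 1: Constant $\theta$.} Suppose that $\theta[p]=\theta_0$ for all positive $p$ with $W=3$. By Eq.~(\ref{grad}), $F_x(\cdot,\theta_0)$ is constant. So $F(x,\theta_0)=x$, and $Q[p]=p$ for every $W$. Equation (\ref{stat}) with $W=4$ and three small probabilities shows that $1,L,\glog$ are linearly dependent. This is case (i) with $u=x$.

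\step{Step 2: Adding small states.} Otherwise there is a positive $p^0$ with $W=3$ such that, after relabeling, $F_x(p_1^0,\theta_0)\neq F_x(p_2^0,\theta_0)$, where $\theta_0=\theta[p^0]$. For $r=4,5$ consider
\begin{equation}
p=(p_1,p_2,p_3^0,\xi_1,\dots,\xi_r).
\label{probe}
\end{equation}
We have $F(\xi,\theta)\to0$ as $\xi\to0$, locally uniformly in $\theta$. By the implicit function theorem there are $\delta>0$ and an open interval $\Theta_1\ni\theta_0$ with the following property. For all $\xi\in(0,\delta)^r$ and $\theta\in\Theta_1$, the equations $\sum_ip_i=\sum_iF(p_i,\theta)=1$ determine $(p_1,p_2)$ near $(p_1^0,p_2^0)$ as an analytic function of $(\xi,\theta)$. We may assume that $F_x(p_1,\theta)\neq F_x(p_2,\theta)$ throughout. In particular $p$ is non-uniform and $F_x(\cdot,\theta)$ is not constant.

For $\theta\in\Theta_1$, let $V_\theta$ be the span of the four functions $1$, $L$, $F_x$ and $\glog F_x$ of $x$. Equation (\ref{stat}) shows that their determinant at $\xi_1,\dots,\xi_4$ always vanishes. Hence $\dim V_\theta$ is $2$ or $3$.

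\step{Step 3: Dimension two.} Suppose that $\dim V_\theta=2$ for all $\theta\in\Theta_1$. Then $F_x=c_1+c_2L$ and $\glog F_x=c_3+c_4L$, with coefficients depending on $\theta$. So $\glog=(c_3+c_4L)/(c_1+c_2L)$. A non-constant M\"obius map determines its coefficients up to a common factor. Therefore $F(x,\theta)=f(\theta)u(x)$ on $\Theta_1$, where $u=F(\cdot,\theta_0)$ is a linear combination of $x$ and $s$. By analyticity $F/u$ is independent of $x$ for all $\theta\in\Theta$. This is case (i).

\step{Step 4: Dimension three.} Otherwise we may replace $\Theta_1$ by a subinterval on which $\dim V_\theta=3$, since linear independence is an open condition. Fix $\theta\in\Theta_1$. For a dense set of $\xi$, an element of $V_\theta$ that vanishes at $\xi_1,\xi_2,\xi_3$ is zero. For these $\xi$, Eq.~(\ref{stat}) becomes an identity in $x$,
\begin{equation}
(\glog-m)F_x=\lambda L+\mu .
\label{ident}
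\end{equation}
Up to a factor, the four functions satisfy only one linear relation. Hence $m=m(\theta)$ depends neither on $r$ nor on $\xi$ in the dense set. By continuity it has the same value for all $\xi$. The second formula in Eq.~(\ref{stat}) shows that $m(\theta)$ is analytic and lies in the range of $\glog$.

Put $K(x)=(\glog(x)-m(\theta))F_\theta(x,\theta)$. The same formula says that $\sum_iK(p_i)=0$ for all $p$ in Eq.~(\ref{probe}). Take a variation of $\xi_1,\xi_2,\xi_3$ with $\sum_jd\xi_j=\sum_jF_x(\xi_j,\theta)d\xi_j=0$. It leaves $p_1$ and $p_2$ fixed to first order, so $\sum_jK'(\xi_j)d\xi_j=0$. Thus $1,F_x,K'$ are linearly dependent. As $F_x$ is not constant,
\[
K=\kappa F+\kappa_1x+\kappa_0,
\]
with coefficients depending only on $\theta$. Summing over the entries of $p$ gives $\kappa+\kappa_1+W\kappa_0=0$ for both $W=7$ and $W=8$. Hence $\kappa_0=0$ and $\kappa_1=-\kappa$. With $G=F-x$ we have
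\begin{equation}
(\glog-m)F_\theta=\kappa\,G ,
\label{lax}
\end{equation}
and $\kappa\neq0$ because the left side is not identically zero.

\step{Step 5: The escort.} Let $t(\theta)=\glog^{-1}(m(\theta))$, and let a dot denote $d/d\theta$. By Eq.~(\ref{lax}), $G(t(\theta),\theta)=0$. So $G_x\dot t=-F_\theta$ at $x=t$. The $x$-derivative of Eq.~(\ref{lax}) at the same point is $\glog'(t)F_\theta=\kappa G_x$. Multiplying it by $\dot t$ gives $\dot m=-\kappa$.

Define $u=F_\theta/\kappa$, which has no zeros. Equation (\ref{lax}) reads $G=u\,(\glog-m)$. Its $\theta$-derivative is $F_\theta=u_\theta(\glog-m)+F_\theta$, so $u$ does not depend on $\theta$. Therefore
\begin{equation}
F(x,\theta)=x+u(x)\big(\glog(x)-m(\theta)\big).
\label{Fform}
\end{equation}
By analyticity $\glog-G/u$ is independent of $x$ for every $\theta\in\Theta$, so this form holds on all of $\Theta$. Letting $x\to0$ for two different values of $m$ gives
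\begin{equation}
u(x)\to0\quad\mbox{and}\quad u(x)\glog(x)\to0\qquad(x\to0).
\label{bdry}
\end{equation}
The normalization in Eq.~(\ref{one}) now yields Eq.~(\ref{add}).

\step{Step 6: The entropy.} By Eq.~(\ref{Fform}), the left side of Eq.~(\ref{ident}) is a quadratic polynomial in $m$. It lies in the span of $1$ and $L$ for an interval of values of $m$, so each of its coefficients does. Hence there are polynomials $A,B$ of degree at most two such that, for all $x$ and $m$,
\begin{equation}
(\glog-m)\big[1+u\glog'+u'(\glog-m)\big]=A(m)+L\,B(m).
\label{poly}
\end{equation}
Two polynomials of degree at most two are equal exactly when their quadratic coefficients agree and their values and slopes agree at one point. Taking that point to be $m=\glog$, we see that Eq.~(\ref{poly}) is equivalent to
\begin{equation}
u'=A_2+B_2L,\qquad A(\glog)+LB(\glog)=0,\qquad 1+u\glog'=-A'(\glog)-LB'(\glog).
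\label{three}
\end{equation}
Since $u$ is non-zero and $u(0^+)=0$, we get $u=A_2x-B_2s$ and $(A_2,B_2)\neq(0,0)$. Also $B\neq0$, for otherwise $A=0$ too. So $L=\rho(\glog)$ for the non-constant rational function $\rho=-A/B$.

Suppose that $\rho$ has degree one. For $\theta\in\Theta_1$ with $B(m)\neq0$, Eq.~(\ref{poly}) gives
\[
F_x=B(m)\,\frac{\rho(\glog)-\rho(m)}{\glog-m}.
\]
For a M\"obius map this difference quotient is an affine function of $\rho(\glog)=L$. With Eq.~(\ref{ident}) this gives $\dim V_\theta=2$, a contradiction. So $\rho$ has degree two and $A,B$ are coprime. By Eq.~(\ref{three}), $B$ then has no zero in the range of $\glog$, and Eq.~(\ref{family}) follows. This is case (ii).

\step{Step 7: Behavior at zero.} Let $\ell=\glog(0^+)$ and suppose that $L(0^+)=-\infty$. Then $\ell$ is a pole of $\rho$. We integrate the first of Eqs.~(\ref{pearson}) near $\ell$.

If $\ell$ is a simple zero of $B$, then $N(\ell)=A(\ell)B'(\ell)\neq0$, and $u$ has a non-zero limit.

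If $\ell$ is a double zero of $B$, then $M(\ell)=-B_2A(\ell)$ and $N\sim2B_2A(\ell)(y-\ell)$. So $|u|$ grows like $(y-\ell)^{-1/2}$.

If $\ell=-\infty$, then $\deg A=2$ and $j=\deg B\le1$. In this case
\[
\frac MN=-\frac1{(2-j)y}+O(y^{-2}),
\]
so $|u|$ is asymptotic to a positive multiple of $|y|^{-1/(2-j)}$, and $uy$ does not tend to zero.

Each case contradicts Eq.~(\ref{bdry}). Hence $L(0^+)$ is finite.

\step{Step 8: The converse.} Assume (ii). Then Eq.~(\ref{three}) holds, and hence so does Eq.~(\ref{poly}). Let $\epsilon_i=-\glog(p_i)$ and $m=\langle\glog\rangle_u$. Since $\sum_idQ_i=0$, we have $dE=-\sum_i(\glog(p_i)-m)\,dQ_i$. Insert Eq.~(\ref{add}). The term containing $dm$ vanishes by the definition of $m$, and Eq.~(\ref{poly}) gives
\[
dE=-\sum_i\big(A(m)+L(p_i)B(m)\big)dp_i=B(m)\,dS .
\]
As $m$ lies in the range of $\glog$, we have $B(m)\neq0$. So $p$ is stationary. \hfill$\square$

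\head{Theorem 3} Let $s$ be an entropy and $\glog$ a logarithm with $\glog(0^+)=-\infty$. Then Eq.~(\ref{two}), with $Q_i=0$ when $p_i=0$, defines an escort $Q$, and $(s,Q)$ reproduces $\glog$ strongly.

\head{Proof of Theorem 3.}
\step{Existence.} Let $p$ have $l$ positive entries, of which $j$ are maximal. If $j=l$, then $\Weff=l$ and $Q=p$ for any $\theta_2$, and we choose $\theta_2=1$. At a vertex we understand Eq.~(\ref{two}) as $Q=p$. If $j<l$, strict concavity gives
\[
j\,s(1/j)<\frac{s(p_{\max})}{p_{\max}}\le S[p]<l\,s(1/l),
\]
so $j<\Weff<l$. Now let $\theta_2$ run from $0$ to $\infty$, with $\theta_1$ fixed by normalization. Then $dH/d\theta_2=-\theta_2\,{\rm Var}_Q(\glog)<0$, and $H$ falls from $\log l$ to $\log j$. Hence Eq.~(\ref{two}) has a unique solution. It is smooth in $p$ at positive non-uniform $p$. The map $Q$ preserves order and supports, and it commutes with relabeling and with adding empty states.

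\step{Continuity.} Take a sequence converging to $p$. Pass to a subsequence along which the escorts converge to some $\pi$ and $\theta_2$ converges in $[0,\infty]$. Then $H[\pi]=\log\Weff[p]$, and we must show that $\pi=Q[p]$.

If $p$ is a vertex, then $H[\pi]=0$, and preservation of order gives $\pi=p$. Assume that $p$ is not a vertex. If the limit of $\theta_2$ is positive and finite, $\pi$ solves Eq.~(\ref{two}).

If the limit is $0$, then $\pi$ is constant on the support of $p$ and no larger elsewhere. So
\[
H[\pi]\ge-\log\max_i\pi_i\ge\log l\ge\log\Weff[p].
\]
If the limit is $\infty$, then $\pi$ is supported on the $j$ maximal entries of $p$. So
\[
H[\pi]\le\log j\le\log\Weff[p].
\]
In both cases equality must hold throughout. This forces $j=l$ and $\pi=p=Q[p]$.

\step{Bijectivity.} Suppose that $Q[p]=Q[p']$ with $p\neq p'$. The two distributions have the same support and the same entropy. On that support $\glog(p_i')=c_1+c_2\glog(p_i)$, and after exchanging $p$ and $p'$ we may assume $c_2\ge1$. Then $p_i'-p_i$ has the sign of $c_1+(c_2-1)\glog(p_i)$, and both signs occur. So there is $t\in(0,1)$ with $(p_i-t)(p_i'-p_i)\ge0$ for all $i$. Summing over the support and using strict concavity, we get
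\[
S[p']-S[p]<\sum_i\big(s'(p_i)-s'(t)\big)(p_i'-p_i)\le0 ,
\]
a contradiction. Thus $Q$ is injective. It is continuous and sends each face into itself, so it is a homeomorphism.

\step{Maximization.} By construction $S[p]$ is a strictly increasing function of $H[Q[p]]$. Maximizing $S$ on $\{E=U\}$ therefore amounts to maximizing $H[Q]$ subject to $\sum_iQ_i\epsilon_i=U$. The unique solution is the Gibbs distribution with mean energy $U$. By Eq.~(\ref{two}), $Q[p]$ is a Gibbs distribution for $\epsilon$ exactly when $p$ satisfies Eq.~(\ref{dist}). If such a $p$ is non-uniform, then $dH=\theta_2b\,dE$ there. Also $dH$ is a positive multiple of $dS$, because $(s(x)/x)'<0$. So $p$ is stationary. \hfill$\square$

\head{Theorem 4} Write $\omega=\nu_+-\nu_-$. The maps on $\gL$ that satisfy Eq.~(\ref{axioms}) are exactly those with
\[
\nu^*=\nu_+-\sigma_\omega(\nu_+),
\]
where, for each $\omega\ge0$, $\sigma_\omega$ is an arbitrary involution of $[0,\omega]$. In particular, Eq.~(\ref{tau}) defines a duality for every $\tau\ge0$. If $\nu^*$ is continuous in $(\nu_+,\nu_-)$ and not identically zero, and $*$ commutes with $\glog(x)\mapsto-\glog(1/x)$, then $\nu^*=\nu_++\nu_-$.

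\head{Proof of Theorem 4.}
We use two results of \cite{HTG2}. First, every pair $\nu_+\ge0\ge\nu_-$ occurs in $\gL$. Second, by Theorem 1 there, $T_\nu\circ\glog\in\gL$ exactly when $\nu_-\le\nu\le\nu_+$, and its pair is then $(\nu_+-\nu,\nu_--\nu)$.

Two logarithms $\glog_1,\glog_2$ have the same pair exactly when they differ by a scale transformation, namely $\glog_1^{-1}\circ\glog_2$. Since $T_\nu\circ\glog$ determines $\nu$, the third condition in Eq.~(\ref{axioms}) says that $\nu^*$ depends only on $(\nu_+,\nu_-)$. Define $\sigma_\omega(\nu_+)=\nu_+-\nu^*$. Then $\glog^*$ is proper exactly when $\sigma_\omega(\nu_+)\in[0,\omega]$. In that case $\glog^*$ has the same $\omega$, and its value of $\nu_+$ is $\sigma_\omega(\nu_+)$. From $T_\nu\circ T_\mu=T_{\nu+\mu}$ we get
\[
\glog^{**}=T_{\nu_+-\sigma_\omega(\sigma_\omega(\nu_+))}\circ\glog .
\]
So $*$ is an involution exactly when every $\sigma_\omega$ is. The map $\sigma_\omega(t)=(\omega-t)/(1+\tau t)$ is an involution of $[0,\omega]$, and it gives Eq.~(\ref{tau}).

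The reflection sends $(\nu_+,\nu_-)$ to $(-\nu_-,-\nu_+)$. It therefore acts on $[0,\omega]$ by $R(t)=\omega-t$. Under the additional hypotheses, $\sigma_\omega$ commutes with $R$ and is continuous, hence monotone. An increasing involution of an interval is the identity. If $\sigma_\omega$ is decreasing, then $\sigma_\omega\circ R$ is an increasing involution, so $\sigma_\omega=R$. Thus $\sigma_\omega(0)/\omega$ takes only the values $0$ and $1$. By continuity it is constant for $\omega>0$. The value $0$ would make $\nu^*$ vanish identically. Hence $\sigma_\omega=R$ for all $\omega$, and $\nu^*=2\nu_+-\omega=\nu_++\nu_-$. \hfill$\square$

\end{document}
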